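\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\g}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathsf A}
\newcommand{\Tpi}{T_{\mathsf{pi}}}

\title{Simplifying the Convergence Proof of Efficient Safe Policy Optimization via Accumulated Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal methods for safe reinforcement learning choose each update by testing the current cost against its limit. For one such method, Efficient Safe Policy Optimization (ESPO), Gu et al.\ state a convergence rate of $\sqrt{|\cS||\cA|/((1-\gamma)^3T)}$ and derive it through a long chain of mode-by-mode estimates. We give a self-contained proof of about one page, including policy evaluation. Since a probability is at most one, no action can accumulate much advantage, and this single inequality handles all modes together. We recover the stated rate under two size bounds that the original proof uses without justification, and we give explicit rates without them. Some qualification is unavoidable: counterexamples show that the printed dependence on $\gamma$ and the printed cost benchmark are both false in general.
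\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) asks for a policy of high reward whose expected cost stays within a budget \cite{altman}. Primal methods such as CRPO \cite{crpo} and PCRPO \cite{pcrpo} pursue this goal without Lagrange multipliers. ESPO, proposed by Gu et al.\ \cite{espo}, belongs to this family. It follows the reward gradient, the cost gradient, or a combination of the two, according to the estimated cost. Its main guarantee \cite[Theorem 4.1]{espo} is global convergence in the tabular setting. The proof is long for two reasons:

$\bullet$ It bounds the one-step improvement in each mode, and then converts that bound into an optimality gap using Lipschitz continuity of the value function. Both stages import lemmas from \cite{crpo}.

$\bullet$ It needs a separate dichotomy to control how often the reward is optimized.

\noindent This suggests a question: \textbf{Can one inequality, common to all modes, replace these steps?}

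We show that it can. The update multiplies the probability of each action by roughly the exponential of its advantage, and that probability never exceeds one. Summing the resulting bound along a trajectory of the optimal policy leads directly to the theorem. Our contributions are as follows:

$\bullet$ We prove convergence with the learning rate and output distribution of \cite{espo} (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{app:main} and~\ref{app:aux}. Its only outside tools are Hoeffding's lemma and inequality.

$\bullet$ We obtain the stated rate whenever the size bounds used in the original proof hold, and we need less accurate policy evaluation. The same argument gives explicit rates for large action values and, with a slightly lowered cost estimate, for unbounded projection weights.

$\bullet$ We show that the printed theorem cannot be proved verbatim (Propositions~\ref{prop:horizon} and~\ref{prop:small}). These examples explain the form of our statement and play no part in its proof.

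\section{Related Works}

Switching between objective and constraint steps goes back to Polyak \cite{polyak}, and Lan and Zhou \cite{lanzhou} developed a stochastic version. CRPO \cite{crpo} carried the idea to safe RL. PCRPO \cite{pcrpo} added an intermediate mode based on gradient projection \cite{pcgrad}, and ESPO \cite{espo} added adaptive sample sizes. The analyses in \cite{crpo,espo} are the closest earlier work, and we know of no other proof of the ESPO theorem. A related multi-objective method \cite{crmopo} is analyzed under an explicit assumption of bounded weights, with a rate proportional to $(1-\gamma)^{-2}$.

Our ingredients are classical. Running exponential weights at every state is due to Even-Dar, Kakade and Mansour \cite{evendar}. It underlies the regret analysis of natural policy gradient (NPG) in \cite{agarwal}, and Jain et al.\ \cite{jain} use it for primal-dual safe RL under strict feasibility. The estimate through Hoeffding's lemma is the standard one \cite{cbl}, and our telescoping sum is the performance difference identity \cite{kl}. We end with a strict inequality that also shows the output to be well defined, a device from convex switching methods \cite[Theorem 1]{bayandina}. What we add is the reduction of all ESPO modes to one such inequality, the treatment of the projection weights, and the counterexamples.

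\section{Problem Formulation}

Consider a constrained Markov decision process (CMDP) with finite state and action sets $\cS,\cA$, transition kernel $P$, discount $\gamma\in(0,1)$, initial distribution $\rho$, and reward and cost $r,c:\cS\times\cA\to[0,v_{\max}]$. For $i\in\{r,c\}$, let $V_i^\pi(s)$ and $Q_i^\pi(s,a)$ be the expectation of $\sum_{k\ge0}\gamma^k i(s_k,a_k)$ under $\pi$, started from $s$ and from $(s,a)$ respectively. Put $V_i^\pi(\rho)=\E_{s\sim\rho}V_i^\pi(s)$, and let $\pi^\star$ solve
\[
\max_\pi V_r^\pi(\rho)\quad\text{subject to}\quad V_c^\pi(\rho)\le b .
\]
Policies are parameterized by $\pi_w(a|s)\propto\exp w(s,a)$. For a run $w_0,\dots,w_T$ with arbitrary $w_0$, write $\pi_t=\pi_{w_t}$ and
\[
H=\frac1{1-\gamma},\qquad N=|\cS||\cA|,\qquad L=\max_{s,a}\log\frac1{\pi_0(a|s)},\qquad
\eps=\sqrt{\frac{|\cS||\cA|}{(1-\gamma)^3T}} .
\]
Thus $\eps$ is the target rate, and $L=\log|\cA|$ for a uniform start. We assume $\eps\le v_{\max}H$, since otherwise every policy has reward gap and constraint violation below $\eps$.

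\section{Algorithm and Analysis}

\subsection{Three-Mode Optimization}

At iteration $t=0,\dots,T-1$, ESPO forms estimates $\bar Q^r_t,\bar Q^c_t,\bar V_t$ of $Q_r^{\pi_t},Q_c^{\pi_t},V_c^{\pi_t}(\rho)$. The NPG directions for raising reward and lowering cost are $\g_r=H\bar Q^r_t$ and $\g_c=-H\bar Q^c_t$. Every update has the form
\begin{equation}\label{eq:update}
w_{t+1}=w_t+\eta(\alpha_t\g_r+\beta_t\g_c)=w_t+\eta Hq_t,\qquad q_t=\alpha_t\bar Q^r_t-\beta_t\bar Q^c_t .
\end{equation}
As in the proof in \cite{espo}, the lower slack is $h^-=0$, the upper slack $h^+$ is fixed, and the mixing weights satisfy $x_t^r\in[1/2,1]$ and $x_t^c=1-x_t^r$. The mixing weights may be chosen adaptively.

$\bullet$ \textbf{1) Safety violations.} If $\bar V_t>b+h^+$, then $(\alpha_t,\beta_t)=(0,1)$.

$\bullet$ \textbf{2) Soft constraint violations.} Suppose $b\le\bar V_t\le b+h^+$. If $\g_r\cdot\g_c\ge0$, then $(\alpha_t,\beta_t)=(x_t^r,x_t^c)$. Otherwise each direction is projected onto the orthogonal complement of the other before they are mixed,\footnote{We follow Section 4.1 and Appendix A of \cite{espo}. The pseudocode there interchanges the two rules of this mode.} which gives
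\begin{equation}\label{eq:weights}
\alpha_t=x_t^r+x_t^c\frac{|\g_r\cdot\g_c|}{\|\g_r\|_2^2},\qquad
\beta_t=x_t^c+x_t^r\frac{|\g_r\cdot\g_c|}{\|\g_c\|_2^2}.
\end{equation}

$\bullet$ \textbf{3) No violations.} If $\bar V_t<b$, then $(\alpha_t,\beta_t)=(1,0)$.

\noindent All weights are nonnegative, and $\alpha_t\ge1/2$ outside mode 1. As in \cite{espo}, the output $\widehat\pi$ equals $\pi_t$ with probability proportional to $\alpha_t$.

\subsection{Sample Size and Policy Evaluation}

Sample sizes enter the analysis only through the requirement that, for all $t$,
\begin{equation}\label{eq:acc}
\|\bar Q^i_t-Q_i^{\pi_t}\|_\infty\le\frac{\eps}{2H}\quad(i=r,c),\qquad |\bar V_t-V_c^{\pi_t}(\rho)|\le2\eps .
\end{equation}
The original proof works on the event $\|\bar Q^i_t-Q_i^{\pi_t}\|_2\le\eps/(2H^2)$, with $\bar V_t$ at least as accurate, and cites a temporal-difference bound for it. That event implies \eqref{eq:acc}, so any evaluator adequate for that proof is adequate here.

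To be self-contained, we also verify \eqref{eq:acc} for the standard plug-in evaluator with a generative model \cite{azar}. One evaluation iteration draws a fresh transition from every state-action pair, and $\bar Q^i_t$ is the action-value function of $\pi_t$ under the empirical kernel. The following lemma is proved in Appendix~\ref{app:eval}.

\begin{lemma}\label{lem:eval}
Let $\delta\in(0,1)$. Suppose each plug-in evaluation uses a number of iterations that is determined by the past and is at least
\[
\Tpi=\left\lceil\frac{2v_{\max}^2\,T\log(4|\cS||\cA|T/\delta)}{(1-\gamma)^3|\cS||\cA|}\right\rceil .
\]
Set $\bar V_t=\E_{s\sim\rho,\,a\sim\pi_t(\cdot|s)}\bar Q^c_t(s,a)-\kappa$, where $\kappa\in\{0,3\eps/2\}$. Then \eqref{eq:acc} holds with probability at least $1-\delta$. On the same event, the choice $\kappa=3\eps/2$ gives $\bar V_t\le V_c^{\pi_t}(\rho)-\eps$ for all $t$.
\end{lemma}

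This is the order of $\Tpi$ in \cite{espo}, apart from the $T$ inside the logarithm, which pays for the union bound over iterations.

\subsection{Theoretical Analysis of ESPO}

Fix a number $Q_{\max}\in[v_{\max},v_{\max}H]$ that bounds the entries of all $Q_r^{\pi_t}$ and $Q_c^{\pi_t}$. The choice $Q_{\max}=v_{\max}H$ is always valid.

\paragraph{I: Convergence of ESPO.} The main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Run ESPO with $\eta=(1-\gamma)^{1.5}/\sqrt{|\cS||\cA|T}$ and $h^+=(C+4)\eps$. Suppose that \eqref{eq:acc} holds with probability at least $1-\delta$, as it does with the $\Tpi$ evaluation iterations of Lemma~\ref{lem:eval}. Suppose that on this event either
\begin{itemize}
\item[(a)] $\alpha_t+\beta_t\le2$ for all $t$, and $C\ge L+5Q_{\max}^2/(HN)$; or
\item[(b)] $\bar V_t\le V_c^{\pi_t}(\rho)-\eps$ for all $t$, and $C\ge L+2Q_{\max}^2/H$.
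\end{itemize}
Then, with probability at least $1-\delta$, the output $\widehat\pi$ is well defined and
\[
V_r^{\pi^\star}(\rho)-\E[V_r^{\widehat\pi}(\rho)]\le(2C+15)\sqrt{\frac{|\cS||\cA|}{(1-\gamma)^3T}},\qquad
\E[V_c^{\widehat\pi}(\rho)]-b\le(C+6)\sqrt{\frac{|\cS||\cA|}{(1-\gamma)^3T}} ,
\]
where $\E$ averages over the choice of $\widehat\pi$. In particular, if $Q_{\max}\le v_{\max}N$, then case (a) allows the constant $C=L+5v_{\max}^2$.
\end{theorem}

The last sentence is the guarantee of \cite{espo}, in the full range supported by the argument there. That argument uses two size bounds which its theorem does not list. The first is $\alpha_t+\beta_t\le2$, asserted at the end of the proof of its Lemma A.5. The second is $\|Q_i^{\pi_t}\|_2\le v_{\max}N$, implicit in the estimate of $\|w_{t+1}-w_t\|_2$ in the proof of its Lemma A.4. Under these bounds, case (a) applies with $Q_{\max}=v_{\max}\min\{H,N\}$. We need the second bound only in the sup norm, where it is automatic if $|\cS||\cA|\ge1/(1-\gamma)$.

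Case (b) needs neither bound. With $\kappa=3\eps/2$ in Lemma~\ref{lem:eval}, it applies to every feasible CMDP, with $C=L+2v_{\max}^2H$.

\paragraph{II: Dependence on the horizon.} For fixed $N$ and $Q_{\max}=v_{\max}H$, our $C$ grows linearly in $H$. The printed theorem has no such factor, but the next result shows that it is necessary. The proof is in Appendix~\ref{app:horizon}.

\begin{proposition}\label{prop:horizon}
For all sufficiently large $H$ there is a CMDP with four states, three actions and $v_{\max}=1$ that has the following property. Run ESPO from $w_0=0$ with exact evaluation, $T=\lfloor10^{-8}H^3\rfloor$, the above $\eta$, and any $h^+\in[0,H/10]$. Then every iteration has $\alpha_t+\beta_t\le2$ and
\[
\big(V_r^{\pi^\star}(\rho)-V_r^{\pi_t}(\rho)\big)+\big(V_c^{\pi_t}(\rho)-b\big)\ge(H-1)/2 .
\]
\end{proposition}

Here $\eps$ stays bounded as $H\to\infty$. So with $h^+=\widetilde O(\eps)$, no distribution over the iterates makes both errors $\widetilde O(\eps)$.

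\paragraph{III: Cost benchmark and projection weights.} The printed theorem compares the output cost with $V_c^{\pi^\star}(\rho)$, whereas its proof compares it with $b$, as we do. The two agree when the constraint is active at $\pi^\star$. The first part below shows that $b$ is needed in general. The second shows that accuracy alone cannot replace the alternatives (a) and (b). The proof is in Appendix~\ref{app:small}.

\begin{proposition}\label{prop:small}
Take $\gamma=1/2$, $w_0=0$, the above $\eta$, and any $T\ge1$ and $h^+>0$. Each of the following occurs in a CMDP with one state, two actions and $v_{\max}=1$.
\begin{enumerate}
\item With exact evaluation, $V_c^{\pi_t}(\rho)-V_c^{\pi^\star}(\rho)\ge1/2$ for all $t$.
\item With arbitrarily small evaluation errors, $V_r^{\pi^\star}(\rho)-V_r^{\pi_t}(\rho)=1$ for all $t$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The convergence of ESPO follows from one bound on accumulated advantages together with the rule that selects the mode. The proof needs no improvement lemma, no Lipschitz estimate and no count of reward steps. It also shows where the size of the action values enters, and an example confirms that the resulting horizon factor cannot be removed. We have not tried to optimize the dependence on $|\cS||\cA|$ when the projection weights are unbounded.

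\appendix
\section{Proofs of the Theoretical Results}

\subsection{Preliminaries}

\paragraph{Notation.} Write $V_i^t=V_i^{\pi_t}(\rho)$, $V_i^\star=V_i^{\pi^\star}(\rho)$ and $\lambda=\eta H=1/\sqrt{HNT}$. Sums over $t$ run from $0$ to $T-1$.

We use two facts from \cite{hoeffding}. Let $X$ take values in an interval of length $\ell$. Hoeffding's lemma states that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\ell^2/8}$. Hoeffding's inequality states that the mean of $n$ independent copies of $X$ differs from $\E X$ by more than $u$ with probability at most $2e^{-2nu^2/\ell^2}$.

\subsection{Key lemma}

The following bound does not refer to the modes. Its proof is in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:acc} holds and that the updates \eqref{eq:update} have $\alpha_t,\beta_t\ge0$ and $\|q_t\|_\infty\le M$. Then
\begin{equation}\label{eq:key}
\sum_t\Big[\alpha_t(V_r^\star-V_r^t-\eps)+\beta_t(V_c^t-b-\eps)\Big]\le\Big(L+\frac{M^2}{2HN}\Big)T\eps .
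\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event \eqref{eq:acc}, where $\|\bar Q^i_t\|_\infty\le Q_{\max}+v_{\max}/2\le\frac32Q_{\max}$. In case (a) take $M=3Q_{\max}$. In case (b) take $M=\frac32Q_{\max}\sqrt N$. This bounds even $\|q_t\|_2$, because $q_t$ is a convex combination of $\bar Q^r_t$ and $-\bar Q^c_t$, or of orthogonal projections of them. In both cases the right side of \eqref{eq:key} is at most $CT\eps$.

\paragraph{The reward objective.} We claim that every iteration satisfies
\begin{equation}\label{eq:mode}
\beta_t(V_c^t-b-\eps)\ge(C+1)\eps-(2C+14)\eps\,\alpha_t .
\end{equation}
In mode 1 this reads $V_c^t\ge b+h^+-2\eps$, which follows from \eqref{eq:acc}. In the other modes $\alpha_t\ge1/2$, so the right side is at most $-6\eps$. The left side is $0$ in mode 3. In mode 2 we have $\bar V_t\ge b$, so the left side is at least $-3\eps\beta_t\ge-6\eps$ in case (a), and at least $0$ in case (b). This proves the claim.

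Inserting \eqref{eq:mode} into \eqref{eq:key} gives
\[
\sum_t\alpha_t\big(V_r^\star-V_r^t-(2C+15)\eps\big)\le-T\eps<0 .
\]
Hence $\sum_t\alpha_t>0$, and dividing by this sum gives the reward bound.

\paragraph{Constraint violation.} If $\alpha_t>0$, then $\bar V_t\le b+h^+$, so $V_c^t\le b+(C+6)\eps$. The cost bound therefore holds for every possible output.

Finally, $Q_{\max}\le v_{\max}\min\{H,N\}$ implies $Q_{\max}^2\le v_{\max}^2HN$, which gives the last sentence of the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:horizon}}\label{app:horizon}

In this example ESPO oscillates between two poor actions, and the oscillation suppresses the optimal one.

\paragraph{The instance.} There are a start state $o$ and absorbing states $s_1,s_2,s_3$. In the absorbing states all actions have (reward, cost) equal to $(1,1)$, $(0,0)$ and $(0,1)$ respectively. At $o$, action $j\in\{1,2\}$ pays as $s_j$ does and moves to $s_j$, while action 3 pays $(1,0)$ and stays at $o$. The state $s_3$ affects only the projections. Let $b=H/2$. Always playing action 3 is feasible, so $V_r^\star=H$.

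Both action values equal $H$ at $(o,1)$ and $0$ at $(o,2)$, so $w_t(o,2)=0$ throughout. For the current iterate put
\[
u=w_t(o,1),\qquad \phi(u)=\log(1+e^u),\qquad \sigma=\phi'(u),\qquad z=e^{w_t(o,3)-\phi(u)} .
\]
Then $\pi_t(\cdot|o)=(\sigma,1-\sigma,z)/(1+z)$, and the Bellman equations give
\[
V_c^t=\frac{\sigma H}{1+z/H},\qquad V_r^t=\frac{\sigma H+z}{1+z/H}.
\]
We show by induction that $|u|\le1$ and $z\le1/2$. This yields $V_r^t-V_c^t\le1/2$, which is the claimed inequality. Initially $u=0$ and $z=1/2$.

\paragraph{The weights.} Assume both bounds at time $t$, so that $\sigma H-\frac12\le V_c^t\le\sigma H$. The action values at $(o,3)$ are $R=1+\gamma V_r^t$ and $K=\gamma V_c^t$. They lie in $[0,H]$ and satisfy
\begin{equation}\label{eq:RK}
\sigma H-\tfrac32\le K\le\sigma H,\qquad 0\le R-K\le\tfrac32 .
\end{equation}
Since $Q_r^{\pi_t}\cdot Q_c^{\pi_t}=4H^2+RK>0$, mode 2 uses \eqref{eq:weights}, with
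\[
\alpha_t=x_t^r+x_t^c\frac{4H^2+RK}{4H^2+R^2}\in\Big[1-\frac1H,\,1\Big],\qquad
\beta_t=x_t^c+x_t^r\frac{4H^2+RK}{7H^2+K^2}\le1-\frac27x_t^r\le\frac67 .
\]
For $H\ge56$, every mode therefore has $\alpha_t,\beta_t\in[0,1]$ and $|\alpha_t-\beta_t|\ge1/8$. Moreover, $\alpha_t<\beta_t$ exactly in mode 1.

\paragraph{The induction step.} The increment of $u$ is $\Delta=\lambda H(\alpha_t-\beta_t)$, and $|\Delta|\le\lambda H\le1/2$ for large $H$. If $u\le0$, then $V_c^t\le b$, so $\Delta>0$. If $u\ge1/2$, then $V_c^t\ge0.62H-\frac12>b+h^+$, so $\Delta<0$. It follows that $|u+\Delta|\le1$.

On $[-1,1]$ we have $\phi''\ge1/6$, so $\phi(u+\Delta)-\phi(u)\ge\sigma\Delta+\Delta^2/12$. By \eqref{eq:RK}, the increment of $w_t(o,3)$ is $\lambda(\alpha_tR-\beta_tK)\le\sigma\Delta+3\lambda$. The increment of $\log z$ is thus at most
\[
3\lambda-\frac{\Delta^2}{12}\le\lambda\Big(3-\frac{\lambda H^2}{768}\Big)<0,
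\]
because $\lambda H^2=\sqrt{H^3/(12T)}\ge10^4/\sqrt{12}>2304$. This completes the induction. \qed

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

For the first part, take $r=(1,1-1/T)$, $c=(0,1)$ and $b=3$. The unique optimal policy plays action 1 and has cost $0$. Every step is in mode 3 and raises $w(1)-w(2)$ by $\lambda/T$. This difference stays at most $\lambda\le1$, so $V_c^t\ge2/(1+e)>1/2$.

For the second part, take $r=(1,0)$, $c=0$ and $b=0$. For any $\xi\in(0,h^+]$, use the estimates $\bar Q^r_t=Q_r^{\pi_t}$, $\bar Q^c_t=\xi Q_r^{\pi_t}$ and $\bar V_t=\xi V_r^t$. Their entrywise errors are at most $2\xi$. At the uniform policy $\bar V_t=\xi$, so mode 2 applies. Since $\g_c=-\xi\g_r$, both projections vanish and the policy never moves. Its reward is $1$, whereas $V_r^\star=2$. \qed

\subsection{Proof of auxiliary results}\label{app:aux}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

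For a table $f$, let $\Adv_tf(s,a)=f(s,a)-\E_{a'\sim\pi_t(\cdot|s)}f(s,a')$ be its advantage under $\pi_t$. By \eqref{eq:update} and Hoeffding's lemma,
\[
\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\frac{e^{\lambda\Adv_tq_t(s,a)}}{\E_{a'\sim\pi_t(\cdot|s)}e^{\lambda\Adv_tq_t(s,a')}}\ge e^{\lambda\Adv_tq_t(s,a)-\lambda^2M^2/2}.
\]
The product of the left sides over $t$ is at most $e^L$, because $\pi_T(a|s)\le1$. So for every $(s,a)$,
\begin{equation}\label{eq:pointwise}
\sum_t\Adv_tq_t(s,a)\le\frac L\lambda+\frac{T\lambda M^2}2=\Big(L+\frac{M^2}{2HN}\Big)\frac{T\eps}H .
\end{equation}

Let $J(f)=\E\sum_{k\ge0}\gamma^kf(s_k,a_k)$, where the trajectory follows $\pi^\star$ from $\rho$. The functional $J$ is linear and monotone, and $J(1)=H$. The Bellman equation gives the telescoping sum
\[
J(\Adv_tQ_i^{\pi_t})=\E\sum_{k\ge0}\gamma^k\big[i(s_k,a_k)+\gamma V_i^{\pi_t}(s_{k+1})-V_i^{\pi_t}(s_k)\big]=V_i^\star-V_i^t .
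\]
Replacing $Q_i^{\pi_t}$ by $\bar Q^i_t$ changes the left side by at most $2H\|\bar Q^i_t-Q_i^{\pi_t}\|_\infty\le\eps$. Since $V_c^\star\le b$, the $t$-th summand of \eqref{eq:key} is at most $J(\Adv_tq_t)$. Applying $J$ to \eqref{eq:pointwise} finishes the proof. \qed

\paragraph{Remark.} The constants in \cite{espo} involve $D=\E_{s\sim d^\star}D_{\mathrm{KL}}(\pi^\star(\cdot|s)\,\|\,\pi_0(\cdot|s))$, where $d^\star$ is the normalized discounted state distribution of $\pi^\star$. Our bounds also hold with $D$ in place of $L$. Keep $\log(\pi_T/\pi_0)$ in \eqref{eq:pointwise}, and note that $J(\log(\pi_T/\pi_0))\le HD$ because relative entropy is nonnegative.

\subsubsection{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

Let $\widehat P_t$ be the empirical kernel. Subtracting the Bellman equations of $\pi_t$ under $\widehat P_t$ and under $P$ gives
\[
\|\bar Q^i_t-Q_i^{\pi_t}\|_\infty\le\gamma\|(\widehat P_t-P)V_i^{\pi_t}\|_\infty+\gamma\|\bar Q^i_t-Q_i^{\pi_t}\|_\infty .
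\]
It therefore suffices that every entry of $(\widehat P_t-P)V_i^{\pi_t}$ has absolute value at most $\eps/(2H^2)$. Given the past, $V_i^{\pi_t}$ is a fixed function with values in $[0,v_{\max}H]$. By Hoeffding's inequality, a given entry fails with probability at most
\[
2\exp\Big(-\frac{\Tpi\,\eps^2}{2v_{\max}^2H^6}\Big)\le\frac\delta{2NT}.
\]
A union bound over the $2NT$ choices of $(i,s,a,t)$ proves the first part of \eqref{eq:acc}. On that event $|\bar V_t+\kappa-V_c^t|\le\eps/2$, which gives both assertions about $\bar V_t$. \qed

\end{document}
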